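\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Risk}{Risk}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Universally consistent predictive distributions\\with optimal marginal calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how close to marginal calibration a forecaster can get if it must be probabilistically calibrated under the IID model and must learn from the predictors. With $n$ training observations, the error of marginal calibration is at least $1/(2(n+1))$, which is the error of the predictor-free Dempster--Hill procedure. We construct a conformal predictive system that has exactly this error for every $n$ and every distribution, is universally consistent, and can be tuned to converge at the minimax rate. The expected forecast of a universally consistent predictive system can be kept within $\epsilon_n$ of the expected Dempster--Hill forecast if and only if $\epsilon_n=e^{-o(n)}$.
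\end{abstract}

\section{Introduction}

Two basic notions of validity for probability forecasts of a real response are probabilistic and marginal calibration \cite{GBR}. The first requires the predictive distribution function, evaluated at the true response, to be uniformly distributed. The second requires its expectation to be the distribution function of the response. Neither implies the other; see \cite{RYG} for a recent account.

Conformal predictive systems \cite{VSMX} are probabilistically calibrated for every sample size and every IID data source. Vovk \cite{V17,V22} proved that they can also be universally consistent, and universal consistency of computationally simpler versions is studied in \cite{VPNMG}. On the other hand, Appendix~A of \cite{V17} gives examples, with one training observation, of conformal predictive systems that fail to be marginally calibrated. Those examples suggest the question of this paper: how much marginal calibration has to be given up in order to have both probabilistic calibration and universal consistency?

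There is a reason to expect that learning from the predictors has a price. The Dempster--Hill procedure, which ignores them, has marginal error $1/(2(n+1))$ for $n$ training observations. Running it separately in $K$ cells of the predictor space multiplies the error by about $K$, and consistency needs $K\to\infty$. Moreover, we will see that a predictive system with the same expected output as the Dempster--Hill procedure must itself ignore the predictors.

Our main result (Theorem~\ref{thm:main}) is that there is no price. No predictive system has marginal error below $1/(2(n+1))$, and there is a universally consistent conformal predictive system whose marginal error is exactly $1/(2(n+1))$, for all $n$ and all distributions. Two further theorems show how far the agreement with the Dempster--Hill procedure can be pushed. The expected outputs can agree to any subexponential accuracy, but not to exponential accuracy (Theorem~\ref{thm:threshold}). Requiring accuracy $e^{-\lambda}$, where $\lambda\le n$, adds a term of exact order $\sqrt{\lambda/n}$ to the minimax risk over a H\"older class (Theorem~\ref{thm:rate}).

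The closest positive results that we know of concern sets of forecasts. Venn predictors \cite[Appendix~B]{V17} and the conformal binning and conformal isotonic procedures of Allen et al.\ \cite{Allen} output a family of distribution functions containing one that is calibrated in both senses, and indeed in stronger senses. The calibrated member is selected by the unknown test response. In this paper both guarantees concern one randomized forecast, which is available before the response is seen. The unconstrained minimax rate in Theorem~\ref{thm:rate} is the one found by Dombry et al.\ \cite{DMP} for estimators with no calibration requirement.

Section~\ref{sec:def} contains the definitions, and Section~\ref{sec:DH} shows in what sense the Dempster--Hill procedure is extremal. The three theorems are stated in Section~\ref{sec:results}. Section~\ref{sec:construction} describes our predictive system, whose properties are established in Sections~\ref{sec:monotone} and~\ref{sec:key}. The theorems are proved in Sections~\ref{sec:proof-main}--\ref{sec:proof-rate}, and Section~\ref{sec:conclusion} lists open questions.

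\begin{remark}
Several ingredients of the proofs are borrowed from other areas. Sharing out a supermodular function by its increments along an ordering is Shapley's construction for convex games \cite{Shapley}. Products of differences over disjoint pairs are the standard harmonic polynomials on the Boolean cube \cite{FM}. Noise with a bounded logarithmic derivative is the basic device of differential privacy \cite{DMNS}. Resampling a random permutation by transpositions is familiar from Stein's method \cite{Bolthausen}, and our change of measure is in the spirit of \cite{BL}.
\end{remark}

\section{Predictive systems and their marginal error}\label{sec:def}

We use the setting of \cite{V17}. The predictor space $\mathbf X$ is standard Borel, and the observations $z_i=(x_i,y_i)\in\mathbf Z:=\mathbf X\times\R$ are drawn independently from a probability measure $P$. Throughout, $N:=n+1$, $[N]:=\{1,\ldots,N\}$, and $U$ is the uniform distribution on $[0,1]$. The forecaster may use independent random numbers $\tau,\theta_1,\ldots,\theta_N\sim U$, with $\theta_i$ attached to the $i$th observation.

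\begin{definition}
A \emph{randomized predictive system} $Q$ assigns, measurably, a number $Q_n(y)\in[0,1]$ to training data $z_1,\ldots,z_n$, a test predictor $x_N$, a postulated response $y$, and the random numbers. The output does not depend on the order of the pairs $(z_i,\theta_i)$, $i\le n$, and satisfies two requirements.
\begin{itemize}
\item[R1] $Q_n(y)$ is increasing in $y$ and in $\tau$. It tends to $0$ as $y\to-\infty$ when $\tau=0$, and to $1$ as $y\to\infty$ when $\tau=1$.
\item[R2] For every $P$ and $n$, $Q_n(y_N)\sim U$.
\end{itemize}
It is \emph{universally consistent} if $\int f\dd Q_n-\Expect(f(y_N)\mid x_N)\to0$ in probability for every $P$ and every bounded continuous $f$. Here $\mathrm dQ_n$ gives mass $Q_n(y'+)-Q_n(y+)$ to $(y,y']$.
\end{definition}

Monotonicity is always meant in the weak sense. Requirement R2 is probabilistic calibration.

\begin{definition}
A \emph{randomized conformity measure} computes, measurably, a real score $\alpha_i$ from $(z_i,\theta_i)$ and the multiset of the other $n$ such pairs. With $z_N:=(x_N,y)$, set
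\begin{equation}\label{eq:conformal}
Q_n(y):=\frac{|\{i\in[N]:\alpha_i<\alpha_N\}|+\tau\,|\{i\in[N]:\alpha_i=\alpha_N\}|}{N}.
\end{equation}
This always satisfies R2 \cite[Theorem~8.1]{VGS}. If it satisfies R1, it is a \emph{conformal predictive system}.
\end{definition}

Let $F(y):=\Prob(y_N<y)+\frac12\Prob(y_N=y)$. Counting half of each atom is the natural convention here: if $y_N=y$ almost surely, R2 forces $\Expect Q_n(y)=1/2$. The conditional distribution function of the response given the predictor is denoted $F(y\mid x)$.

\begin{example}
The \emph{Dempster--Hill procedure} $D$ has scores $\alpha_i:=y_i$. If $y$ differs from all training responses and exceeds $k$ of them, $D_n(y)=(k+\tau)/N$. For every $P$ and $y$,
\begin{equation}\label{eq:DH}
\Expect D_n(y)=\frac{nF(y)+1/2}{N}=F(y)+\frac{1/2-F(y)}{N}.
\end{equation}
\end{example}

\begin{definition}
The \emph{marginal error} of $Q$ under $P$ and the \emph{marginal deviation} of $Q$ from the Dempster--Hill procedure are
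\begin{align*}
M_n(Q,P)&:=\sup_y\left|\Expect Q_n(y)-F(y)\right|,\\
\Delta_n(Q)&:=\sup_P\sup_y\left|\Expect Q_n(y)-\Expect D_n(y)\right|.
\end{align*}
The expectations are over the training data, test predictor, and random numbers.
\end{definition}

\section{Extremality of the Dempster--Hill procedure}\label{sec:DH}

We need the classical completeness of the empirical measure \cite{Halmos}: if a bounded measurable symmetric function $g$ on $\mathbf Z^N$ satisfies $\int g\dd P^N=0$ for all $P$, then $g=0$. Indeed, for $P=\sum_iw_i\delta_{z_i}$ the integral is a homogeneous polynomial in $w$, and its coefficient of $w_1\cdots w_N$ is $N!\,g(z_1,\ldots,z_N)$. Applying this to R2 gives the following well-known fact.

\begin{lemma}\label{lem:bag}
Let $Q$ be a randomized predictive system, and fix $z_1,\ldots,z_N$. Let $\nu_i$ be the distribution of the output when $z_i$ is the test observation and the others are the training data. Then $\nu_1+\cdots+\nu_N=NU$.
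\end{lemma}

\begin{proposition}\label{prop:floor}
For every randomized predictive system $Q$, every $n$, and every $P$,
\[
M_n(Q,P)\ge M_n(D,P)=\frac1{2N}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:bag}, the output for any fixed data and postulated response has a density on $[0,1]$ bounded by $N$. So its mean is at least $1/(2N)$. Let $y\to-\infty$, and use \eqref{eq:DH} for the equality.
\end{proof}

Thus exact marginal calibration is impossible. One might try to replace it by \eqref{eq:DH}, but this requirement characterizes the Dempster--Hill procedure.

\begin{proposition}\label{prop:rigid}
Suppose $Q$ is a randomized predictive system with $\Delta_n(Q)=0$. If $y_1,\ldots,y_n,y$ are distinct and $y$ exceeds exactly $k$ of the $y_i$, then $Q_n(y)$ is uniformly distributed on $[k/N,(k+1)/N]$, whatever the predictors.
\end{proposition}

\begin{proof}
We use induction on $k$. Apply Lemma~\ref{lem:bag} to $z_1,\ldots,z_n,(x_N,y)$. By the inductive hypothesis, the $k$ observations with responses below $y$ account for all of $NU$ on $[0,k/N]$. Therefore the density of $Q_n(y)$ vanishes there and is at most $N$ elsewhere. Its mean is at least $(k+1/2)/N$, with equality only for the claimed distribution.

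Now give $x_N$ a response $y_N>y$ different from the others. Let each of the $N$ observations in turn supply the test predictor, with postulated response $y$. By completeness, the sum of the $N$ mean outputs is the same for $Q$ and $D$. The terms with $y_i<y$ agree by the inductive hypothesis. Each remaining term is at least as large for $Q$ as for $D$, by the previous paragraph. Hence all terms agree.
\end{proof}

\begin{remark}
Marginal error is not only a matter of tails. Let $P=\mu\times U$, so that the predictors are useless. Since $Q_n(y_N)$ and $y_N$ are both uniform, expanding the square gives
\[
\Expect\int_0^1(Q_n(y)-y)^2\dd y=\int_0^1(1-2y)\bigl(\Expect Q_n(y)-y\bigr)\dd y\le\frac{M_n(Q,P)}2.
\]
So a predictive system with the variance of a histogram of bin width $h_n$ has marginal error at least of order $1/(nh_n)$. For the histogram Mondrian system of \cite{V17} and $\mu=U$, applying \eqref{eq:DH} within the cell of $x_N$ gives $M_n\sim1/(2nh_n)$. This is of order $n^{-2/3}$ at the usual width $h_n\asymp n^{-1/3}$.
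\end{remark}

\section{Universally consistent systems with the smallest marginal error}\label{sec:results}

\begin{theorem}\label{thm:main}
There is a universally consistent conformal predictive system $Q$ such that
\begin{equation}\label{eq:optimal}
M_n(Q,P)=\frac1{2(n+1)}\qquad\text{for all $n$ and all $P$}.
\end{equation}
\end{theorem}

The next theorem locates the boundary between Theorem~\ref{thm:main} and Proposition~\ref{prop:rigid}.

\begin{theorem}\label{thm:threshold}
Let $|\mathbf X|\ge2$ and $\epsilon_n\in(0,1]$. A universally consistent randomized predictive system with $\Delta_n(Q)\le\epsilon_n$ for all $n$ exists if and only if
\[
\frac1n\ln\frac1{\epsilon_n}\to0.
\]
When it exists, it can be chosen conformal and satisfying \eqref{eq:optimal}.
\end{theorem}

For the quantitative version, let $\mathbf X=[0,1]^d$ and $\beta\in(0,1]$. Let $\mathcal P_\beta$ consist of all $P$ with responses in $[0,1]$ such that
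\[
|F(y\mid x)-F(y\mid x')|\le\|x-x'\|_\infty^\beta\qquad\text{for all $x,x',y$}.
\]
The distribution of the predictor is unrestricted. We use the Wasserstein risk
\[
\Risk_n(Q,P):=\Expect\int_0^1|Q_n(y)-F(y\mid x_N)|\dd y.
\]

\begin{theorem}\label{thm:rate}
For all $n\ge1$ and $\lambda\ge0$,
\begin{equation}\label{eq:rate}
\inf_{Q:\,\Delta_n(Q)\le e^{-\lambda}}\;\sup_{P\in\mathcal P_\beta}\Risk_n(Q,P)
\asymp n^{-\beta/(2\beta+d)}+\sqrt{\frac{\min(\lambda,n)}n},
\end{equation}
where $Q$ ranges over randomized predictive systems and the implicit constants depend only on $d$ and $\beta$. The upper bound is attained by a conformal predictive system satisfying \eqref{eq:optimal}.
\end{theorem}

The constraint is vacuous for $\lambda=0$. The proof will show that a single conformal predictive system can be universally consistent, attain the minimax rate over $\mathcal P_\beta$, satisfy \eqref{eq:optimal}, and have $\Delta_n(Q)\le\exp(-n^{d/(2\beta+d)})$ for all $n$.

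\section{Paired histogram predictive systems}\label{sec:construction}

Fix $n$ and an integer $K$ with
\begin{equation}\label{eq:K}
6\ln N\le K\le N/C_0,
\end{equation}
and put
\[
m:=N/K,\qquad\sigma:=m^{-1/2},\qquad\gamma:=1-A\sigma,\qquad t:=B\sigma.
\]
The absolute constants $A\ge2$, $B>0$, and $C_0\ge4A^2$ will be chosen in this order. Note that $\gamma\in[1/2,1]$. Split $[N]$ into $K$ intervals, called \emph{cells}, of sizes $m_1,\ldots,m_K\in\{\lfloor m\rfloor,\lceil m\rceil\}$, and let $k(i)$ be the cell of $i$. For $S\subseteq[N]$, let $h_a(S)$ be the fraction of cell $a$ that lies in $S$. In $\R^K$, $e_a$ are the basis vectors, $\one:=\sum_ae_a$, and $\bar v$ is the mean of the coordinates of $v$.

The plan is to number the observations according to their predictors and to reveal them in increasing order of their responses. If $i$ is revealed just after the set $S$, its score is drawn from the distribution function
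\begin{equation}\label{eq:H}
H_{i,S}(u):=1-N\bigl(G(S\cup\{i\},u)-G(S,u)\bigr).
\end{equation}
The choice $G(S,u)=(|S|/N-u)^+$ produces the Dempster--Hill p-values. For equal cells, the choice $G(S,u)=\frac1K\sum_a(h_a(S)-u)^+$ produces the Mondrian p-values. Our $G$ is close to the second and almost equal to the first when $S$ is empty or full. It uses noisy cell frequencies, with the noise designed to cancel the marginal bias.

An \emph{arrangement} is a listing of $[N]$ in some order. The entries in positions $2l-1$ and $2l$ are \emph{partners} and form a \emph{pair}; the first of them is \emph{active}. If $N$ is odd, the last entry is unpaired and not active. For a uniformly random arrangement, set
\begin{equation}\label{eq:V}
W(S):=\frac\gamma m\sum_{(i,p)}\bigl(2\cdot1_S(i)-1\bigr)\bigl(e_{k(i)}-e_{k(p)}\bigr),
\qquad V(S):=\frac{|S|}N\one+W(S),
\end{equation}
where the sum is over the pairs, with $i$ active. The coordinates of $W(S)$ sum to zero, and we will see that $V_a(S)$ is close to $h_a(S)$.

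Let $\xi_1/\sigma,\ldots,\xi_K/\sigma$ be independent standard logistic variables, independent of the arrangement, and let $Z:=\xi-(1-e^{-K})\bar\xi\,\one$. Thus $\bar Z=e^{-K}\bar\xi$. Define
\begin{align}
\phi_0(v)&:=\max\Bigl\{0,\ \bar v,\ \frac1K\sum_av_a^+-t\Bigr\},\label{eq:phi}\\
\phi(v)&:=\Expect\phi_0(v+Z),\qquad G(S,u):=\Expect\phi(V(S)-u\one).\notag
\end{align}
Both $G$ and the functions \eqref{eq:H}, defined for $i\notin S$, are deterministic.

\begin{lemma}\label{lem:monotone}
If $A$ is large enough, each $H_{i,S}$ is a continuous distribution function, and $H_{i,S}(u)$ decreases as $S$ grows.
\end{lemma}

Fix a Borel injection $\iota:\mathbf X\to[0,1]$. By splitting binary digits, regard each $\theta_i$ as three independent uniform numbers $\theta_i^1,\theta_i^2,\theta_i^3$.

\begin{definition}\label{def:paired}
The \emph{paired histogram conformity measure} is computed as follows. Renumber the $N$ observations in the lexicographic order of $(\iota(x_i),\theta_i^1)$. Let $S_i$ be the set of $j$ for which $(y_j,\theta_j^2)<(y_i,\theta_i^2)$ lexicographically, and put
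\[
\tilde\alpha_i:=H_{i,S_i}^{-1}(\theta_i^3),\qquad
\alpha_i:=\begin{cases}
-2&\text{if $|S_i|=0$}\\
\arctan\tilde\alpha_i&\text{if $0<|S_i|<n$}\\
2&\text{if $|S_i|=n$},
\end{cases}
\]
where $H^{-1}$ is the quantile function. On the null event that there is a tie among the $\theta_i^1$, a tie among the $\theta_i^2$, or some $\theta_i^3\in\{0,1\}$, put $\alpha_i:=y_i$ for all $i$.
\end{definition}

As the postulated response grows, the set $S_i$ of the test observation grows and all the others shrink. By Lemma~\ref{lem:monotone}, the test score increases and all other scores decrease. The test score is the strict minimum for small $y$ and the strict maximum for large $y$. Hence \eqref{eq:conformal} satisfies R1 and is a conformal predictive system, which we call the \emph{paired histogram system}.

\begin{proposition}\label{prop:key}
For suitable $A$, $B$, and $C_0$, the paired histogram system satisfies, for all $P$ and $y$,
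\begin{equation}\label{eq:bias}
|\Expect Q_n(y)-\Expect D_n(y)|\le e^{-K/2}\min\{1,\ NF(y),\ N(1-F(y))\}.
\end{equation}
Let $\hat F_n(y)$ be the fraction of responses at most $y$ in the cell of the test observation, the true test response included. If $\Prob(y_N=y)=0$, then
\begin{equation}\label{eq:accuracy}
\Expect|Q_n(y)-\hat F_n(y)|=O\bigl(\sqrt{K/N}\bigr),
\end{equation}
with an absolute implicit constant.
\end{proposition}

\section{Proof of Lemma~\protect\ref{lem:monotone}}\label{sec:monotone}

In this section the implicit constants are absolute and do not depend on $A$ or $B$. Call a vector \emph{small} if its coordinates sum to zero and its $\ell^1$ norm is $O(\sigma^2)$. Exchanging two entries of an arrangement changes $V(S)$ by a small vector.

\paragraph{The derivatives of $\phi$.}
We can write
\[
\phi_0(v)=\max_{I\subseteq[K]}\Bigl(\frac1K\sum_{a\in I}v_a-t\,c(I)\Bigr),
\qquad c(I):=1_{\{\emptyset\ne I\ne[K]\}}.
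\]
We have $c(I\cup I')+c(I\cap I')\le c(I)+c(I')$. If $I$ and $I'$ attain the maximum for $v$ and $v'$, using $I\cup I'$ for $v\vee v'$ and $I\cap I'$ for $v\wedge v'$ shows that
\[
\phi_0(v\vee v')+\phi_0(v\wedge v')\ge\phi_0(v)+\phi_0(v');
\]
this is Topkis's argument \cite{Topkis}. The function $\phi_0$ is also increasing, convex, and Lipschitz. So all its first and second partial derivatives are nonnegative tempered measures.

The logistic density $\kappa$ satisfies $|\kappa'|\le\kappa$ and $|\kappa''|\le\kappa$. The map $\xi\mapsto Z$ is linear, invertible, and fixes the vectors with zero sum. Hence $Z$ has a Schwartz density $f_Z$, and for zero-sum vectors $\omega,\omega'$,
\[
|\partial_\omega f_Z|\le\frac{\|\omega\|_1}\sigma f_Z,\qquad
|\partial_\omega\partial_{\omega'}f_Z|\le\frac{\|\omega\|_1\|\omega'\|_1}{\sigma^2}f_Z.
\]
These inequalities survive convolution with a nonnegative measure. Therefore every first or second partial derivative $g$ of $\phi$ is nonnegative and satisfies, for all $v$ and all small $\omega,\omega'$,
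\begin{align}
g(v+\omega)&=(1+O(\sigma))\,g(v),\label{eq:smooth1}\\
g(v+\omega+\omega')-g(v+\omega)-g(v+\omega')+g(v)&=O(\sigma^2)\,g(v).\label{eq:smooth2}
\end{align}
Any prescribed positions of two indices can be turned into any others by at most two exchanges. So \eqref{eq:smooth1} has the following consequence.
\begin{itemize}
\item[($*$)] For a fixed $c\in\R$, conditioning on an event determined by the positions of at most two indices multiplies $\Expect g(V(S)+c\one)$ by $1+O(\sigma)$.
\end{itemize}

\paragraph{The increments of $V$.}
For $i\notin S$, the vector $d_i:=V(S\cup\{i\})-V(S)$ depends only on the arrangement. A \emph{role} is an element $r=(\nu,p)\in\{0,1\}\times[N]$, and we put
\[
d_i(r):=\frac1N\one+\frac{2\gamma\nu}m\bigl(e_{k(i)}-e_{k(p)}\bigr).
\]
If $i$ has partner $p$, then $d_i=d_i(\nu,p)$, where $\nu$ indicates whether $i$ is active. If $i$ is not active, $d_i=\one/N$. In all cases $d_i-\one/N$ is small.

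We write coordinates of these vectors as superscripts. Let $r$ be a uniformly random role and $w_i^a:=1/N+1_{\{a=k(i)\}}/m$. Since $m_a/m\le1+\sigma^2$,
\begin{gather}
\hat d_i^a:=\Expect d_i^a(r)=\frac\gamma m1_{\{a=k(i)\}}+\frac{1-\gamma m_a/m}N\ge\frac{A\sigma}2w_i^a,\label{eq:drift}\\
\Expect|d_i^a(r)|\le3w_i^a,\qquad|d_i^a(r)|\le3\sigma^2\le3\sigma^2Nw_i^a.\label{eq:size}
\end{gather}
So the increments are positive on average. The rest of the proof shows that their dependence on $V(S)$, and on each other, is too weak to spoil this.

\paragraph{First differences.}
Let $\chi$ be $\phi$ or $\sum_b\partial_b\phi$, and let $s\sim U$ be independent of the arrangement. We claim that
\begin{multline}\label{eq:first}
\Expect\bigl(\chi(V(S\cup\{i\})-u\one)-\chi(V(S)-u\one)\bigr)\\
=\sum_a\bigl(\hat d_i^a+O(\sigma)w_i^a\bigr)\Expect\partial_a\chi\bigl(V(S)+(s/N-u)\one\bigr).
\end{multline}
The left-hand side is $\sum_a\Expect\bigl(d_i^a\,\partial_a\chi(V(S)+sd_i-u\one)\bigr)$. Fix $a$ and $s$. Take a uniformly random arrangement $\pi_0$ in which $i$ is paired and an independent uniform role $r=(\nu,p)$. If $p\ne i$, exchange $p$ with the partner of $i$. Then order the pair of $i$ so that $i$ is active exactly when $\nu=1$. Each step is a symmetric Markov kernel, so the new arrangement has the same distribution as $\pi_0$.

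Let $v_0$ be $V(S)+(s/N-u)\one$ computed from $\pi_0$. In the new arrangement, the argument of $\partial_a\chi$ differs from $v_0$ by a small vector, and $d_i=d_i(r)$ unless $p=i$. By \eqref{eq:smooth1} and \eqref{eq:size}, the conditional expectation of the $a$th term given $\pi_0$ is $(\hat d_i^a+O(\sigma)w_i^a)\,\partial_a\chi(v_0)$. The event that $i$ is unpaired has probability at most $1/N$, and by \eqref{eq:size} and ($*$) its contribution is absorbed in the error term. Another use of ($*$) gives \eqref{eq:first}.

For large $A$ the coefficients in \eqref{eq:first} are positive, by \eqref{eq:drift}. Taking $\chi=\sum_b\partial_b\phi$ gives $H_{i,S}'\ge0$. By dominated convergence, $G(S,u)-(|S|/N-u)^+\to0$ as $u\to\pm\infty$. Hence $H_{i,S}$ is a continuous distribution function.

\paragraph{Second differences.}
For distinct $i,j\notin S$,
\[
\frac{H_{i,S}(u)-H_{i,S\cup\{j\}}(u)}N=\sum_{a,b}\int_0^1\!\!\int_0^1\Expect J\dd s\dd s',
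\]
where
\[
J:=d_i^ad_j^b\,g(V(S)+sd_i+s'd_j-u\one),\qquad g:=\partial_a\partial_b\phi.
\]
Fix $a,b,s,s'$. We will show that $\Expect J\ge0$.

Call an arrangement \emph{regular} if $i$ and $j$ are both paired, but not with each other. Let $\pi_0$ be a uniformly random regular arrangement, let $p_0$ and $q_0$ be the partners of $i$ and $j$ in it, and let $v_0$ be $V(S)+((s+s')/N-u)\one$ computed from $\pi_0$. Irregular arrangements have probability $O(1/N)$. In them one of $i,j$ is not active, so $|d_i^ad_j^b|\le3\sigma^2/N$. By \eqref{eq:smooth1} and ($*$), they contribute $O(\sigma^2)w_i^aw_j^b\Expect g(v_0)$ to $\Expect J$.

Take independent uniform roles $r=(\nu,p)$ and $r'=(\nu',q)$. The \emph{first move} exchanges $p$ with the current partner of $i$, unless $p\in\{i,j\}$, and then orders the pair of $i$ according to $\nu$. The \emph{second move} does the same for $j$, using $q$ and $\nu'$. As before, applying the two moves to $\pi_0$ produces a uniformly random regular arrangement $\pi$.

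Let $\omega(r)$ be $s(d_i(r)-\one/N)$ plus the change in $V(S)$ caused by applying the first move to $\pi_0$. Define $\omega'(r')$ in the same way from $s'$, $j$, and the second move, also applied directly to $\pi_0$. Both vectors are small. Put
\[
J^*:=d_i^a(r)\,d_j^b(r')\,g\bigl(v_0+\omega(r)+\omega'(r')\bigr).
\]
By \eqref{eq:smooth1} and \eqref{eq:smooth2}, the last factor is $g(v_0)$ times the sum of $1$, an $O(\sigma)$ term not depending on $r'$, an $O(\sigma)$ term not depending on $r$, and $O(\sigma^2)$. Since $r$ and $r'$ are independent,
\begin{equation}\label{eq:Jstar}
\Expect(J^*\mid\pi_0)=g(v_0)\Bigl(\hat d_i^a\hat d_j^b+O(\sigma)\bigl(w_i^a\hat d_j^b+\hat d_i^aw_j^b\bigr)+O(\sigma^2)w_i^aw_j^b\Bigr).
\end{equation}

Let $I:=\{i,j,p_0,q_0\}$. If $p$ and $q$ lie outside $I$ and are neither equal nor partners in $\pi_0$, the two moves affect different pairs, and $J(\pi)=J^*$. The remaining values of $(p,q)$ are of three kinds.
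\begin{itemize}
\item $q\notin I$. Then $d_j=d_j(r')$ in $\pi$, and for each $q$ there are at most six such $p$.
\item $q\in I$ and $p\notin I$. Then $d_i=d_i(r)$ in $\pi$, and for each $p$ there are four such $q$.
\item $p,q\in I$. This has probability $16/N^2$.
\end{itemize}
The values of $g$ in $J(\pi)$ and $J^*$ are always $O(g(v_0))$. So \eqref{eq:size} gives
\[
\Expect\bigl(|J(\pi)-J^*|\bigm|\pi_0\bigr)
=O\Bigl(\frac{\sigma^2w_j^b}N+\frac{\sigma^2w_i^a}N+\frac{\sigma^4}{N^2}\Bigr)g(v_0)
=O(\sigma^2)w_i^aw_j^b\,g(v_0).
\]
Combining this with \eqref{eq:Jstar}, the bound for irregular arrangements, and \eqref{eq:drift},
\[
\Expect J=\bigl(\Prob(\text{regular})+O(1/A)\bigr)\,\hat d_i^a\hat d_j^b\Expect g(v_0).
\]
Regular arrangements have probability at least $1/2$, so this is nonnegative for large $A$. The lemma is proved, and $A$ is fixed from now on.

\section{Proof of Proposition~\protect\ref{prop:key}}\label{sec:key}

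We compare $G$ with its Dempster--Hill counterpart by setting
\[
\delta(S,u):=G(S,u)-(|S|/N-u)^+,\qquad\psi(S):=\int_\R\delta(S,u)\dd u.
\]
Jensen's inequality gives $\delta\ge0$, and $\psi$ is finite by \eqref{eq:defect} below. By \eqref{eq:H}, $H_{i,S}$ is the uniform distribution function on $[|S|/N,(|S|+1)/N]$ minus $N(\delta(S\cup\{i\},\cdot)-\delta(S,\cdot))$. Therefore its mean is
\begin{equation}\label{eq:mean}
\mu_{i,S}=\frac{|S|+1/2}N+N\bigl(\psi(S\cup\{i\})-\psi(S)\bigr).
\end{equation}
The purpose of the pairs in \eqref{eq:V} is to make the last term cancel exactly on average.

\begin{lemma}\label{lem:harmonic}
For every $T\subseteq[N]$,
\[
\frac1N\sum_{i=1}^N\mu_{i,T\setminus\{i\}}=\frac{n|T|/N+1/2}N.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mean}, we need $\sum_i(\psi(T\cup\{i\})-\psi(T\setminus\{i\}))=0$. Shifting the variable of integration gives $\psi(S)=\Expect\Psi(W(S))$, where $\Psi(v):=\int(\phi(v+u\one)-u^+)\dd u$ does not depend on $S$.

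Condition on the set of unordered pairs. They contribute to $W(S)$ independently, and $\{i,p\}$ contributes $\pm(\gamma/m)(e_{k(i)}-e_{k(p)})$ with probabilities $\bigl(1\pm(1_S(i)-1_S(p))\bigr)/2$. So, with the rest of $S$ fixed, the conditional expectation of $\Psi(W(S))$ is an affine function of $1_S(i)-1_S(p)$. The terms for $i$ and $p$ in the sum therefore cancel. The term for an unpaired index is zero.
\end{proof}

The threshold $t$ in \eqref{eq:phi} makes $\delta$ negligible near the empty and full sets.

\begin{lemma}\label{lem:corners}
For a suitable $B$ there is $\rho=O(Ke^{-K})$ such that $\sup_u\delta(S,u)\le\rho$ and $\psi(S)\le\rho$ whenever $|S|\le1$ or $|S|\ge N-1$.
\end{lemma}

\begin{proof}
Let $v:=V(S)+Z$ and $\Lambda:=\|W(S)+\xi\|_1/K$. Since $v$ and $W(S)+\xi$ differ by a multiple of $\one$,
\begin{multline*}
\phi_0(v-u\one)-(\bar v-u)^+\\
=\Bigl(\min\Bigl\{\frac1K\sum_a(v_a-u)^+,\ \frac1K\sum_a(u-v_a)^+\Bigr\}-t\Bigr)^+
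\le\Lambda1_{\{\Lambda>t\}}.
\end{multline*}
The left-hand side vanishes for $u$ outside $[\min_av_a,\max_av_a]$, an interval of length at most $K\Lambda$. Also $\bar v=|S|/N+\bar Z$, and the nonnegative function $\Expect(\bar v-u)^+-(|S|/N-u)^+$ is at most $\Expect|\bar Z|$ and has integral $\Expect\bar Z^2/2$. Hence, for every $S$,
\begin{equation}\label{eq:defect}
\sup_u\delta(S,u)+\psi(S)\le\Expect\bigl((\Lambda+K\Lambda^2)1_{\{\Lambda>t\}}\bigr)+O(e^{-K}).
\end{equation}

Given the unordered pairs, the inner product of $W(\emptyset)/(2\sigma)$ with a vector of signs is a sum of at most $N/2$ independent symmetric terms bounded by $\sigma$. Summing over the $2^K$ vectors of signs,
\[
\Expect\exp\bigl(\|W(\emptyset)\|_1/(2\sigma)\bigr)\le2^Ke^{N\sigma^2/4}=2^Ke^{K/4}.
\]
For the sets in the lemma, $W(S)$ is within $4\sigma^2$ of $W(\emptyset)$ or $-W(\emptyset)$ in $\ell^1$. Moreover, $\Expect\exp(|\xi_a|/(2\sigma))$ is a finite absolute constant. Thus $\Expect\exp(K\Lambda/(2\sigma))\le e^{C_1K}$ for an absolute $C_1$. Now use
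\[
\Lambda+K\Lambda^2=O(K)\,e^{K\Lambda/(4\sigma)},\qquad
1_{\{\Lambda>t\}}\le e^{K\Lambda/(4\sigma)-BK/4}
\]
in \eqref{eq:defect}, and take $B:=4C_1+4$.
\end{proof}

From now on $B$ is fixed as well. Since $e^{K/2}\ge N^3$ and $N\ge C_0$, we can choose $C_0$ so that
\begin{equation}\label{eq:rho}
9N\rho\le e^{-K/2}.
\end{equation}
Let $\clip$ be the projection of $\R$ onto $[0,1]$. The next lemma says that the scores are close to the cell frequencies.

\begin{lemma}\label{lem:close}
For every $T\subseteq[N]$,
\[
\frac1N\sum_{i=1}^N\int\bigl|\clip(u)-h_{k(i)}(T)\bigr|\dd H_{i,T\setminus\{i\}}(u)=O(\sigma).
\]
\end{lemma}

\begin{proof}
For $v\in\R^K$, define $c_-$ and $c_+$ by
\[
\frac1K\sum_a(c_--v_a)^+=\frac1K\sum_a(v_a-c_+)^+=t.
\]
Note that $c_-<\bar v$ if and only if $c_+>\bar v$. Let $\ell_a(v)$ be the projection of $v_a$ onto $[c_-\wedge\bar v,c_+\vee\bar v]$. Then $\ell_a$ is $1$-Lipschitz in the supremum norm, and $\frac1K\sum_a|\ell_a(v)-v_a|\le2t$.

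For $u$ above this interval, below it, or in its interior, the maximum defining $\phi_0(v-u\one)$ is attained only by its first, second, or third term, respectively. So $K\partial_a\phi_0(v-u\one)=1_{\{\ell_a(v)>u\}}$ for almost all $v$, and
\[
K\partial_a\phi(v-u\one)=\Prob(\ell_a(v+Z)>u).
\]
Substitute this into \eqref{eq:first} with $\chi=\phi$ and $S=T\setminus\{i\}$. Since $\sum_a|m\hat d_i^a-1_{\{a=k(i)\}}|=O(\sigma)$ and $\sum_amw_i^a=2$, the function $H_{i,S}$ is uniformly within $O(\sigma)$ of the distribution function of $\ell_{k(i)}(V(S)+s\one/N+Z)$. This variable is within $4\sigma^2$ of $\ell_{k(i)}(V(T)+Z)$. The function $|\clip(\cdot)-h_{k(i)}(T)|$ has total variation $1$, and $m_a/N\le2/K$. Hence the expression in the lemma is at most
\[
O(\sigma)+\frac2K\sum_a\Expect|\ell_a(V(T)+Z)-h_a(T)|
\le O(\sigma)+\frac2K\sum_a\Expect|V_a(T)-h_a(T)|.
\]

Write $W_a(T)=(\gamma/m)\sum_{i:k(i)=a}\zeta_i$. Here $\zeta_i$ is $2\cdot1_T(i)-1$ if $i$ is active, $1-2\cdot1_T(p)$ if $i$ has an active partner $p$, and $0$ if $i$ is unpaired. Under a uniform role, $\zeta_i$ would have mean $\hat\zeta_i:=1_T(i)-|T|/N$. The roles of two distinct indices are within $O(1/N)$ in total variation of two independent uniform roles. So $\Expect(\zeta_i-\hat\zeta_i)(\zeta_j-\hat\zeta_j)=O(1/N)$ for $i\ne j$, and the sum of $\zeta_i-\hat\zeta_i$ over a cell has second moment $O(m)$. Thus $V_a(T)$ is within $O(\sigma)$ in $L^2$ of
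\[
\frac{|T|}N+\frac{\gamma m_a}m\Bigl(h_a(T)-\frac{|T|}N\Bigr)=h_a(T)+O(\sigma).\qedhere
\]
\end{proof}

Finally, passing from scores to ranks leaves the mean almost unchanged.

\begin{lemma}\label{lem:ranks}
In Definition~\ref{def:paired}, fix everything except $\tau$ and the $\theta_j^3$, with no ties among the $\theta_j^1$ or among the $\theta_j^2$. Let $i$ be the number given to the test observation, and let $\Pi$ be the output \eqref{eq:conformal}. Then
\[
|\Expect\Pi-\mu_{i,S_i}|\le e^{-K/2},\qquad
\Expect|\Pi-\clip(\tilde\alpha_i)|\le N^{-1/2}+e^{-K/2}.
\]
\end{lemma}

\begin{proof}
The $\tilde\alpha_j$ are independent with continuous distribution functions $H_j:=H_{j,S_j}$. The sum of \eqref{eq:H} telescopes:
\[
L(u):=\frac1N\sum_jH_j(u)=\clip(u)+\delta(\emptyset,u)-\delta([N],u).
\]
Hence $|L-\clip|\le\rho$ and
\[
\Expect|\tilde\alpha_i-\clip(\tilde\alpha_i)|\le N\int_{-\infty}^0L\dd u+N\int_1^\infty(1-L)\dd u\le2N\rho.
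\]

Let $\tilde\Pi:=(|\{j:\tilde\alpha_j<\tilde\alpha_i\}|+\tau)/N$. Given $\tilde\alpha_i$, its variance is at most $1/(4N)$ and its mean is $L(\tilde\alpha_i)+(1/2-H_i(\tilde\alpha_i))/N$. Since $H_i(\tilde\alpha_i)\sim U$,
\[
\Expect\tilde\Pi=\Expect L(\tilde\alpha_i),\qquad\Expect|\tilde\Pi-L(\tilde\alpha_i)|\le N^{-1/2}.
\]

If $S_l=\emptyset$, Lemma~\ref{lem:corners} gives $H_l(1/N)\ge1-N\rho$. Then
\[
\sum_{j\ne l}H_j(1/N)=NL(1/N)-H_l(1/N)\le2N\rho.
\]
So $\tilde\alpha_l$ is the smallest of the $\tilde\alpha_j$ except with probability $3N\rho$. The same argument at $1-1/N$ applies to the largest. Therefore $\Prob(\Pi\ne\tilde\Pi)\le6N\rho$. Adding up the errors and using \eqref{eq:rho} completes the proof.
\end{proof}

We can now prove the proposition. Fix $y$, draw all $N$ observations with their random numbers, and number them as in Definition~\ref{def:paired}. Draw an independent $\eta\sim U$ and put
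\[
T:=\{j:(y_j,\theta_j^2)<(y,\eta)\},\qquad\text{so that}\qquad\Expect|T|=NF(y).
\]
Let $\Pi_i$ be the output when $i$ is the test observation and $(y_i,\theta_i^2)$ is replaced by $(y,\eta)$. This replacement does not affect the numbering, and it makes $S_i=T\setminus\{i\}$. By exchangeability, $\Expect Q_n(y)=\Expect\frac1N\sum_i\Pi_i$.

Condition on everything except $\tau$ and the $\theta_j^3$. By Lemmas~\ref{lem:harmonic} and~\ref{lem:ranks}, the conditional mean of $\frac1N\sum_i\Pi_i$ is within $e^{-K/2}$ of $(n|T|/N+1/2)/N$, whose expectation is $\Expect D_n(y)$. There is no error at all if $T=\emptyset$, when every $\Pi_i$ is $\tau/N$, or if $T=[N]$, when every $\Pi_i$ is $(n+\tau)/N$. Since
\[
\Prob(\emptyset\ne T\ne[N])\le\min\{1,\ \Expect|T|,\ N-\Expect|T|\},
\]
we obtain \eqref{eq:bias}.

If $\Prob(y_N=y)=0$, exchangeability also gives
\[
\Expect|Q_n(y)-\hat F_n(y)|=\Expect\frac1N\sum_i|\Pi_i-h_{k(i)}(T)|.
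\]
This is $O(\sigma)$ by Lemmas~\ref{lem:close} and~\ref{lem:ranks}, which proves \eqref{eq:accuracy}.

\section{Proof of Theorem~\protect\ref{thm:main}}\label{sec:proof-main}

Take any integers $K_n\ge6\ln N$ with $K_n/n\to0$. Use the paired histogram system with $K=K_n$ when $K_n\le N/C_0$, and the Dempster--Hill procedure for the finitely many other $n$.

In the first case $e^{-K/2}\le N^{-2}$, so \eqref{eq:DH} and \eqref{eq:bias} give
\[
|\Expect Q_n(y)-F(y)|\le\frac{|1/2-F(y)|+\min\{F(y),1-F(y)\}}N=\frac1{2N}.
\]
With Proposition~\ref{prop:floor}, this proves \eqref{eq:optimal}. (This part of the argument needs only exchangeability of the observations.)

To prove consistency, fix $y$ with $\Prob(y_N=y)=0$ and put $g(x):=F(y\mid x)$. Let $g_a$ be the average of $g(x_j)$ over cell $a$. Given the predictors and the cells, the indicators $1_{\{y_j\le y\}}$ are independent with means $g(x_j)$. Hence \eqref{eq:accuracy} implies
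\begin{equation}\label{eq:bias-variance}
\Expect|Q_n(y)-F(y\mid x_N)|\le O\bigl(\sqrt{K/N}\bigr)+\Expect\frac1N\sum_i|g(x_i)-g_{k(i)}|.
\end{equation}
Let $l_a$ be the length of the interval spanned by the $\iota(x_j)$ in cell $a$, so that $\sum_al_a\le1$. Given $\epsilon>0$, choose a function $g^*$ on $[0,1]$ with a finite Lipschitz constant $C$ such that $g^*\circ\iota$ is within $\epsilon$ of $g$ in $L^1(P)$. Averaging over cells is a contraction in the empirical $L^1$ norm. So the last term of \eqref{eq:bias-variance} is at most
\[
2\epsilon+C\sum_a\frac{m_a}Nl_a\le2\epsilon+\frac{2C}K.
\]
Therefore the left-hand side of \eqref{eq:bias-variance} tends to zero.

Now let $f$ be bounded and continuous. Choose points $y_0^*<\cdots<y_l^*$, none an atom of the response, such that $\Prob(y_N\notin(y_0^*,y_l^*])\le\epsilon$ and $f$ oscillates by at most $\epsilon$ between consecutive points. Since $Q_n$ is constant between training responses, $Q_n(y_j^*+)=Q_n(y_j^*)$ almost surely. Replacing $f$ by a step function on this grid and using the convergence at the grid points, we get
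\[
\limsup_{n\to\infty}\Expect\Bigl|\int f\dd Q_n-\Expect(f(y_N)\mid x_N)\Bigr|\le2\epsilon+2\epsilon\sup|f|.
\]
As $\epsilon$ is arbitrary, $Q$ is universally consistent.

\section{Proof of Theorem~\protect\ref{thm:threshold}}

For sufficiency, take $K_n:=\lceil\max\{6\ln N,2\ln(1/\epsilon_n)\}\rceil$ in Section~\ref{sec:proof-main} and use \eqref{eq:bias}.

Necessity follows from a quantitative counterpart of Proposition~\ref{prop:rigid}. Let $\mu$ be a probability measure on $\mathbf X$, and let $g:\mathbf X\to[-1,1]$ satisfy $\int g\dd\mu=0$. For $b\in[0,1/2]$, let $P_b$ have density $1+bg(x)(1-2y)$ with respect to $\mu\times U$. Under $P_b$ the response is uniform, and
\begin{equation}\label{eq:alternative}
F(y\mid x)=y+bg(x)y(1-y),\qquad y\in[0,1].
\end{equation}

\begin{lemma}\label{lem:stability}
If a randomized predictive system has $\Delta_n(Q)\le e^{-\lambda}$, where $\lambda\ge\max\{16\ln N,4Nb^2\}$, then under $P_b$
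\[
\Expect\int_0^1|Q_n(y)-y|\dd y=O(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\Pi:=Q_n(y_N)$ and $\Pi^0:=D_n(y_N)$. Let $R$ be the rank of $y_N$ among the $N$ responses $y_{(1)}<\cdots<y_{(N)}$. For $r=1,\ldots,n$, put
\[
X_r:=(\Pi-r/N)\bigl(1_{\{\Pi>r/N\}}-1_{\{R>r\}}\bigr)\ge0.
\]
Given the multiset of observations, $\Pi$ and $\Pi^0$ are both uniform, by Lemma~\ref{lem:bag}. Also $\Pi^0>r/N$ if and only if $R>r$, almost surely. So $X_r$ and $(\Pi^0-\Pi)1_{\{R>r\}}$ have the same conditional expectation. Since $y_N=y_{(1)}+\sum_r(y_{(r+1)}-y_{(r)})1_{\{R>r\}}$, we obtain under $P_0$
\begin{multline*}
\Expect\sum_r(y_{(r+1)}-y_{(r)})X_r=\Expect\bigl((\Pi^0-\Pi)y_N\bigr)\\
=\int_0^1y\bigl(\Expect D_n(y)-\Expect Q_n(y)\bigr)\dd y\le e^{-\lambda}.
\end{multline*}

On the event $E:=\{|\Pi-R/N|>2/N\}$, one of $X_R$ and $X_{R-1}$ is defined and exceeds $1/N$. Each spacing $y_{(r+1)}-y_{(r)}$ is below $e^{-\lambda/2}$ with probability at most $Ne^{-\lambda/2}$. By Markov's inequality, the probability of $E$ under $P_0$ is therefore at most $2N^2e^{-\lambda/2}$.

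The likelihood ratio of $P_b^N$ to $P_0^N$ has second moment at most $(1+b^2)^N\le e^{\lambda/4}$. By the Cauchy--Schwarz inequality, the probability of $E$ under $P_b$ is at most $\sqrt2Ne^{-\lambda/8}\le\sqrt2/N$. The responses are still independent and uniform under $P_b$, so $\Expect|R/N-y_N|=O(N^{-1/2})$. Hence $\Expect|Q_n(y_N)-y_N|=O(N^{-1/2})$. The lemma follows because the conditional density of $y_N$ given $x_N$ is at least $1/2$.
\end{proof}

Suppose $\Delta_n(Q)\le e^{-cN}$ for some $c\in(0,1]$ and infinitely many $n$. Let $\mu$ be uniform on two points, let $g=\pm1$ at these points, and let $b:=\sqrt c/2$. Choose a continuously differentiable $f$ supported in $[0,1]$ with $\int f(y)(1-2y)\dd y\ne0$. By Lemma~\ref{lem:stability}, under $P_b$ and along this subsequence,
\[
\int f\dd Q_n=-\int_0^1f'(y)Q_n(y)\dd y\to\int_0^1f(y)\dd y
\]
in probability. But the distance from $\Expect(f(y_N)\mid x_N)$ to this limit is the positive constant $b\,|\int f(y)(1-2y)\dd y|$. So $Q$ is not consistent for $P_b$.

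\section{Proof of Theorem~\protect\ref{thm:rate}}\label{sec:proof-rate}

In this section the implicit constants may depend on $d$ and $\beta$.

For the upper bound, take a $(1/d)$-H\"older map of $[0,1]$ onto $[0,1]^d$, such as the Hilbert curve, and let $\iota(x)$ be the smallest preimage of $x$. This is a lower semicontinuous injection. In the notation of Section~\ref{sec:proof-main}, the predictors in cell $a$ form a set of diameter $O(l_a^{1/d})$. For $P\in\mathcal P_\beta$, the last term of \eqref{eq:bias-variance} is therefore $O\bigl(\frac1K\sum_al_a^{\beta/d}\bigr)$, which is $O(K^{-\beta/d})$ by concavity. Integrating over $y$,
\[
\Risk_n(Q,P)=O\bigl(\sqrt{K/N}+K^{-\beta/d}\bigr).
\]
Take $K:=\lceil\max\{N^{d/(2\beta+d)},6\ln N,2\lambda\}\rceil$. If $K\le N/C_0$, this gives the upper bound in \eqref{eq:rate}, and \eqref{eq:bias} gives $\Delta_n(Q)\le e^{-\lambda}$. Otherwise the right-hand side of \eqref{eq:rate} is bounded away from zero, and we use the Dempster--Hill procedure. In both cases \eqref{eq:optimal} holds as in Section~\ref{sec:proof-main}. If $\lambda=\lambda_n=o(n)$, that section also shows that the system is universally consistent.

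For the lower bound, let $r^*:=\sup_{P\in\mathcal P_\beta}\Risk_n(Q,P)$ and let $\mu$ be uniform on $[0,1]^d$. The bound
\begin{equation}\label{eq:classical}
n^{-\beta/(2\beta+d)}=O(r^*)
\end{equation}
holds for all estimators by a standard argument (cf.\ \cite[Theorem~3]{DMP}), which we recall. Split $[0,1]^d$ into $l^d$ equal cubes, where $l:=\lceil n^{1/(2\beta+d)}\rceil$. In \eqref{eq:alternative}, take $b=1/2$ and let $g(x)$ be the $\beta$th power of the distance from $x$ to the boundary of its cube, with a sign chosen separately for each cube. All these distributions lie in $\mathcal P_\beta$. Changing one sign changes $F(\cdot\mid\cdot)$ only on that cube, by an amount of order $l^{-\beta-d}$ in $L^1$. The $\chi^2$ divergence between the two distributions is $O(l^{-2\beta-d})=O(1/n)$, so the sum of the error probabilities of any test between them based on $n$ observations is bounded away from zero. Averaging over the signs and summing over the cubes, as in Assouad's lemma \cite[Section~2.7]{Tsybakov}, gives a risk of order at least $l^{-\beta}$.

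Now suppose $\lambda\ge16\ln N$. Let $g(x)$ be the first coordinate of $x$ minus $1/2$, and let $b:=\frac12\min\{1,\sqrt{\lambda/N}\}$. Then $P_b\in\mathcal P_\beta$ and $\Expect\int_0^1|F(y\mid x_N)-y|\dd y=b/24$. Lemma~\ref{lem:stability} gives $r^*\ge b/24-O(N^{-1/2})$. Thus, for every $\lambda\ge0$,
\[
\sqrt{\min(\lambda,n)/n}=O\bigl(r^*+\sqrt{(\ln N)/N}\bigr)=O(r^*),
\]
where the last step uses \eqref{eq:classical} and $\beta/(2\beta+d)<1/2$. Together with \eqref{eq:classical}, this is the lower bound in \eqref{eq:rate}.

\section{Conclusion}\label{sec:conclusion}

Exact probabilistic calibration forces a marginal error of $1/(2(n+1))$, and neither universal consistency nor the minimax rate of convergence forces more. The construction proves existence and is not meant for practical use. It leaves several questions open.
\begin{itemize}
\item Our conformity measure uses its random numbers for more than breaking ties. Can \eqref{eq:optimal} be combined with consistency for all distributions with a density when the conformity measure is deterministic?
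\item Is \eqref{eq:optimal} compatible with the minimax rates for smoothness $\beta>1$, or with adaptation to an unknown $\beta$?
\item Can an arbitrary forecasting algorithm be modified to satisfy R1, R2, and \eqref{eq:optimal} at a small cost in accuracy and computation?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Allen}
S.~Allen, G.~Gavrilopoulos, A.~Henzi, G.-R.~Kleger, and J.~Ziegel.
In-sample calibration yields conformal calibration guarantees.
arXiv:2503.03841, 2025.

\bibitem{Bolthausen}
E.~Bolthausen.
An estimate of the remainder in a combinatorial central limit theorem.
\emph{Z.\ Wahrsch.\ Verw.\ Gebiete}, 66:379--386, 1984.

\bibitem{BL}
L.~D.~Brown and M.~G.~Low.
A constrained risk inequality with applications to nonparametric functional estimation.
\emph{Annals of Statistics}, 24:2524--2535, 1996.

\bibitem{DMP}
C.~Dombry, T.~Modeste, and R.~Pic.
Stone's theorem for distributional regression in Wasserstein distance.
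arXiv:2302.00975, 2023.

\bibitem{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography}, pages 265--284, 2006.

\bibitem{FM}
Y.~Filmus and E.~Mossel.
Harmonicity and invariance on slices of the Boolean cube.
\emph{Probability Theory and Related Fields}, 175:721--782, 2019.

\bibitem{GBR}
T.~Gneiting, F.~Balabdaoui, and A.~E.~Raftery.
Probabilistic forecasts, calibration and sharpness.
\emph{Journal of the Royal Statistical Society B}, 69:243--268, 2007.

\bibitem{Halmos}
P.~R.~Halmos.
The theory of unbiased estimation.
\emph{Annals of Mathematical Statistics}, 17:34--43, 1946.

\bibitem{RYG}
J.~Resin, L.~Yang, and T.~Gneiting.
Hierarchies of calibration: classification meets regression.
arXiv:2606.03245, 2026.

\bibitem{Shapley}
L.~S.~Shapley.
Cores of convex games.
\emph{International Journal of Game Theory}, 1:11--26, 1971.

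\bibitem{Topkis}
D.~M.~Topkis.
Minimizing a submodular function on a lattice.
\emph{Operations Research}, 26:305--321, 1978.

\bibitem{Tsybakov}
A.~B.~Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{V17}
V.~Vovk.
Universally consistent predictive distributions.
arXiv:1708.01902, 2017.

\bibitem{V22}
V.~Vovk.
Universal predictive systems.
\emph{Pattern Recognition}, 126:108536, 2022.

\bibitem{VGS}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\bibitem{VPNMG}
V.~Vovk, I.~Petej, I.~Nouretdinov, V.~Manokhin, and A.~Gammerman.
Computationally efficient versions of conformal predictive distributions.
arXiv:1911.00941, 2019.

\bibitem{VSMX}
V.~Vovk, J.~Shen, V.~Manokhin, and M.~Xie.
Nonparametric predictive distributions based on conformal prediction.
\emph{Proceedings of Machine Learning Research}, 60:82--102, 2017.

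\end{thebibliography}
\end{document}
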